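\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\bE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\1}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pav}[1]{\langle\!\langle #1\rangle\!\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}

\title{Two choices beat random assignment at every stable load:
The case of twenty or more heterogeneous FCFS servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the power-of-two policy with uniform random assignment for $K$ first-come first-serve servers fed by Poisson arrivals. The server speeds are arbitrary, and the job size distribution is only required to have a finite second moment. For $K\geq 20$, we prove that the power-of-two policy gives strictly smaller average waiting and response times at every arrival rate for which random assignment is stable. No limiting regime or independence hypothesis is involved. For equal speeds and any $K\geq2$, the average waiting time is at most $8/9$ of its value under random assignment. The proof combines quadratic balance relations with a reflection argument, and ends with a finite table of numerical inequalities. Unequal speeds with $K<20$ are not covered.
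\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Intro}

A dispatcher who knows nothing about a pool of servers can always send each job to a server drawn uniformly at random. Under the policy $SQ(d)$ the dispatcher draws $d$ servers and picks the one holding the fewest jobs. Taking $d=2$ gives the power-of-two policy, and drawing all the servers gives join-the-shortest-queue (JSQ). The least one expects in return for the queue length information is that jobs fare better than under random assignment.

For identical exponential servers this is classical. JSQ is then optimal \citep{Winston}, and performance improves with $d$ \citep{Turner}; see the review in \citep[Section 1.2]{MP}. The gain in large systems was computed by \citet{VDK} and \citet{M01}. Optimality results for JSQ are also available under ageing conditions on the job sizes \citep{Weber,KST}. Without such conditions a short queue may hide a long job, and \citet{Whitt} showed that joining it can be the wrong decision.

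For general job sizes, stability was studied by \citet{FC} and \citet{Bramson}. Quantitative work on first-come first-serve (FCFS) servers has largely relied on the hypothesis that the queues become independent as their number grows. \citet{BLP12,BLP13} established this hypothesis for decreasing hazard rates and for small loads, and derived tail estimates from it. Unequal speeds have likewise been treated mostly through large-system approximations, e.g., by \citet{MM} for processor sharing and recently by \citet{BMT} and \citet{Ying}.

Our starting point is the work of \citet{IM}, who asked whether $SQ(d)$ keeps its advantage when the capacities differ. They studied $SQ(2)$ with finitely many FCFS servers and general job sizes near zero load. They found that, with unequal speeds, the average response time starts out {\em decreasing} in the arrival rate. Since it increases under random assignment, this answers the question on an unspecified neighborhood of zero, which may depend on the speeds and on the job size distribution.

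Here we answer the question for their model at {\em all} loads, provided there are at least twenty servers. Theorem \ref{thm:Main} states that $SQ(2)$ is then strictly better than random assignment for all speeds, all job size distributions with a finite second moment, and all arrival rates at which random assignment is stable. We know of no earlier comparison of this kind for unequal speeds and general job sizes.

The proof starts from drift relations for quadratic functions, a standard device \citep{BPT,KK,ES}. The obstacle is that routing is driven by queue lengths while delay is driven by work, and we must bound what is lost when the two disagree. We do so by observing that once two busy queues are tied, their lengths remain exchangeable until one of the two jobs in service is completed. This holds whatever the speeds and the residual job sizes.

Section \ref{sec:Main} contains the model and the results, and Section \ref{sec:Discussion} comments on them. Section \ref{sec:Balance} derives the balance relations, and Section \ref{sec:Aux} develops the reflection argument. They are combined in Section \ref{sec:Key} into an inequality valid for all $K$, which settles the case of equal speeds. Section \ref{sec:Through} bounds the server throughputs, and Section \ref{sec:Proof} proves the theorem. Two elementary inequalities are checked in Appendices A and B.

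\section{Main results}
\label{sec:Main}

\subsection{Model and assumptions}

There are $K\geq2$ FCFS servers with unlimited buffers, and server $k$ works at speed $C_k>0$. Arrivals form a Poisson process of rate $\lambda>0$. Job sizes are i.i.d.\ copies of a non-negative random variable $\sigma$ with
\[
\bE{\sigma}>0
\quad\mbox{and}\quad
M=\frac{\bE{\sigma^2}}{2(\bE{\sigma})^2}<\infty .
\]
Each job draws two distinct servers uniformly at random and joins the one with fewer jobs, a fair coin deciding ties. Arrivals, sizes, draws and coins are mutually independent. The system starts empty.

Let $Q_k(t)$ be the number of jobs at server $k$ at time $t$. We define the average response time through Little's formula, namely
\begin{equation}
R(\lambda)=\limsup_{T\to\infty}\frac{1}{\lambda T}\int_0^T\sum_{k=1}^K\bE{Q_k(t)}dt .
\label{eq:R}
\end{equation}
The average waiting time $W(\lambda)$ is defined in the same way with $(Q_k(t)-1)^+$ in place of $Q_k(t)$. For a stable system these are the usual stationary means.

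Under uniform random assignment, server $k$ is an $M|G|1$ queue with load
\[
\rho_k=\frac{\lambda\bE{\sigma}}{KC_k}.
\]
We assume throughout that random assignment is stable, i.e.,
\begin{equation}
\rho_k<1,\quad k=1,\ldots,K.
\label{eq:Stable}
\end{equation}
Set
\[
f(x)=\frac{x^2}{1-x}
\quad\mbox{and}\quad
F=\frac1K\sum_{k=1}^Kf(\rho_k).
\]
By the Pollaczek--Khinchine formula, the average waiting and response times under random assignment are
\[
W_{\rm Rand}(\lambda)=\frac{K}{\lambda}MF
\quad\mbox{and}\quad
R_{\rm Rand}(\lambda)=\frac1K\sum_{k=1}^K\frac{\bE{\sigma}}{C_k}+W_{\rm Rand}(\lambda).
\]

\subsection{Comparing the two policies}

\begin{theorem}
\label{thm:Main}
Let $K\geq20$. For all speeds $C_1,\ldots,C_K$, every job size distribution with $0<\bE{\sigma^2}<\infty$, and every $\lambda>0$ satisfying (\ref{eq:Stable}), we have
\[
W(\lambda)<W_{\rm Rand}(\lambda)
\quad\mbox{and}\quad
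R(\lambda)<R_{\rm Rand}(\lambda).
\]
\end{theorem}

With equal speeds no restriction on $K$ is needed.

\begin{proposition}
\label{prop:Equal}
Let $K\geq2$, $0<\bE{\sigma^2}<\infty$ and $\rho_1=\ldots=\rho_K=\rho<1$. Then
\[
W(\lambda)\leq\left(1-\frac{K-1}{3(K-1+K\rho)}\right)W_{\rm Rand}(\lambda)\leq\frac89\,W_{\rm Rand}(\lambda).
\]
\end{proposition}

\section{Discussion}
\label{sec:Discussion}

\paragraph{A two-moment guarantee}
Theorem \ref{thm:Main} makes the Pollaczek--Khinchine formula an upper bound for the heterogeneous $SQ(2)$ system with $K\geq20$. If $\bE{\sigma^2}=\infty$, or if (\ref{eq:Stable}) fails, random assignment has an infinite average response time and there is nothing to compare.

\paragraph{The benchmark}
Neither policy uses the speeds. A dispatcher who knows them can beat both in light traffic, when the speeds differ, by sending every job to a fastest server. The theorem therefore does not extend to the best speed-aware random split.

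\paragraph{Why twenty servers}
The inequality of Proposition \ref{prop:Key} holds for every $K\geq2$. The condition $K\geq20$ only serves to absorb terms of order $1/K$ when this inequality is compared with $F$, uniformly over all speeds. We expect Theorem \ref{thm:Main} to hold for $2\leq K\leq19$ as well, but have proved this only for equal speeds.

\paragraph{Light traffic}
The first light-traffic derivative found by \citet{IM} depends on $\sigma$ only through its mean. In their computation of the second derivative, the response time of the tagged job is taken to be its service time even when both sampled servers are busy. The wait incurred on that event contributes a term of order $\lambda^2$ which is proportional to $\bE{\sigma^2}$. Job size variability thus matters from the second order on. Our proofs use neither derivative.

\section{The balance relations}
\label{sec:Balance}

\subsection{The framework}

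Choose the units of work and time so that $\bE{\sigma}=1$ and $\lambda=K$. Then $C_k=1/\rho_k>1$. We write $\av{\cdot}$ for the average over the servers $k$, and $\pav{\cdot}$ for the average over the ordered pairs $k\neq\ell$. We also set $\kappa=K/(K-1)$.

Since routing ignores job sizes, we may draw the size of a job when its service starts. Simultaneous events are processed one at a time. Let $B_k=\1{Q_k>0}$, let $X_k=Q_k-B_k$, and let $Y_k$ be the remaining size of the job in service, with $Y_k=0$ if the server is idle. Set $V_k=X_k+Y_k$. Jobs join server $k$ at rate
\[
\lambda_k=\frac{2}{K-1}\sum_{\ell\neq k}I_{k\ell},
\qquad
I_{k\ell}=\1{Q_k<Q_\ell}+\tfrac12\1{Q_k=Q_\ell}.
\]
Thus $0\leq\lambda_k\leq2$ and $\av{\lambda_k}=1$, and $\lambda_k\geq\lambda_\ell$ whenever $Q_k\leq Q_\ell$.

An arrival at server $k$ increases $V_k$ by one on average, and a service completion leaves it unchanged on average. Hence $V_k$ has drift $\lambda_k-C_kB_k$. For $k\neq\ell$, the product $V_kV_\ell$ has drift
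\begin{equation}
V_k(\lambda_\ell-C_\ell B_\ell)+V_\ell(\lambda_k-C_kB_k).
\label{eq:Cross}
\end{equation}
Next consider $L_k=X_kY_k+X_k(X_k-1)/2$. It increases by $V_k$ at an arrival and decreases at rate $C_kX_k$ during service. When a waiting job enters service it changes by $(X_k-1)(\sigma-1)$, which has mean zero. Its drift is therefore
\begin{equation}
\lambda_kV_k-C_kX_k .
\label{eq:Own}
\end{equation}
Finally, there are no more service starts than arrivals, so that
\begin{equation}
\tfrac12\bE{Y_k(T)^2}+C_k\int_0^T\bE{Y_k}dt\leq M\int_0^T\bE{\lambda_k}dt .
\label{eq:Residual}
\end{equation}
All expectations over finite horizons, here and in Section \ref{sec:Aux}, are finite because the number of arrivals is Poisson and $\bE{\sigma^2}<\infty$.

We have $\av{\lambda_kX_k}\leq\av{X_k}$. Summing (\ref{eq:Own}) over $k$ and using (\ref{eq:Residual}) gives
\[
\sum_k\bE{L_k(T)}+\sum_k(C_k-1)\int_0^T\bE{X_k}dt\leq2\sum_k\int_0^T\bE{Y_k}dt=O(T).
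\]
It follows that the time averages of $\bE{V_k}$ are bounded, and that $\bE{V_k(T)}=O(\sqrt T)$.

Take a sequence of horizons $T\to\infty$ which attains the limit superior defining $R(\lambda)$, or the one defining $W(\lambda)$. Pass to a subsequence along which
\[
\overline Z=\lim\frac1T\int_0^T\bE{Z(t)}dt
\]
exists for each of the finitely many processes $Z$ averaged below. Set
\[
a_k=\overline{\lambda_k},\quad u_k=\overline{B_k},\quad u=\av{u_k},\quad w=\av{\overline{X_k}},\quad
P=\pav{\overline{\1{1\leq Q_k<Q_\ell}}} .
\]
The preceding observations give
\begin{equation}
\av{a_k}=1,\quad u_k=\rho_ka_k,\quad\overline{Y_k}\leq Mu_k,\quad0\leq P\leq w<\infty .
\label{eq:Basic}
\end{equation}
In this notation, Theorem \ref{thm:Main} amounts to
\begin{equation}
w<MF\quad\mbox{and}\quad w+u-\av{\rho_k}<MF .
\label{eq:Goal}
\end{equation}

\subsection{A one-parameter inequality}

Fix $0<\theta<1$, and set
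\[
\vartheta=\frac{\theta}{\kappa},\qquad
\alpha_k=\rho_k-\frac{\theta}{K},\qquad
\Phi_{k\ell}=(2\alpha_kI_{k\ell}-\vartheta C_\ell B_\ell)V_k .
\]
The process $\sum_k\rho_kL_k+(\theta/K)\sum_{k<\ell}V_kV_\ell$ is non-negative and starts from zero. By (\ref{eq:Cross}), (\ref{eq:Own}) and $\sum_{\ell\neq k}\lambda_\ell=K-\lambda_k$, its drift divided by $K$ equals $-\av{X_k}+\theta\av{V_k}+\pav{\Phi_{k\ell}}$. Therefore
\begin{equation}
(1-\theta)w\leq M\theta u+\pav{\overline{\Phi_{k\ell}}}.
\label{eq:Balance}
\end{equation}

\section{An auxiliary result}
\label{sec:Aux}

Fix $k\neq\ell$ and write $\Delta=Q_\ell-Q_k$. A {\em period} is a maximal time interval during which the two servers are serving the same two jobs. We use two indicators:
\begin{itemize}
\item $T_{k\ell}=T_{\ell k}$ equals one if a period is in progress and $\Delta$ has already taken the value zero in that period;
\item $D_{k\ell}$ equals one if a period is in progress, $T_{k\ell}=0$ and $\Delta>0$.
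\end{itemize}
Thus $B_kB_\ell=D_{k\ell}+D_{\ell k}+T_{k\ell}$.

Condition on the history up to the first tie in a period. The end of the period is then known, as are $Y_k$ and $Y_\ell$ up to that time. Until then the two queue lengths change only through arrivals, and the routing rule is symmetric in $k$ and $\ell$. This gives the following {\em reflection property}: from the first tie up to the completion which ends the period, the paths $\Delta$ and $-\Delta$ have the same conditional law.

Define $G(z)=(e^{4z}-1-4z)/8$. It satisfies $G'(z)=2z+4G(z)$ and $G(0.48)<0.49$. For integers $j\geq1$ and for $y\geq0$, set
\[
U(j,y)=j-0.48+y-\1{j=1}\,G\left((0.48-y)^+\right).
\]
This function is non-negative and increasing in $j$. The quantity to be bounded is
\[
\Xi_{k\ell}=D_{k\ell}\left((2\alpha_k-\vartheta C_\ell)Y_k-\vartheta C_kU(\Delta,Y_\ell)\right)+T_{k\ell}(\alpha_k-\vartheta C_\ell)Y_k .
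\]
For $\Gamma>0$ and $0\leq\eta<1$, let
\begin{equation}
\chi(\Gamma,\eta)=2\int_0^1\max\left\{0,\ (1+\eta-\Gamma)(1-\tau),\ (2-\Gamma)(1-\tau)-\Gamma\tau\right\}d\tau .
\label{eq:Chi}
\end{equation}
It vanishes for $\Gamma\geq2$. For $\Gamma<2$, integration gives
\begin{equation}
\chi(\Gamma,\eta)=2-2\Gamma+\frac{\Gamma^2}{\min\{2,\Gamma+1-\eta\}} .
\label{eq:ChiExplicit}
\end{equation}

\begin{lemma}
\label{lem:Pair}
Set $\eta_\ell=0.14+0.3\rho_\ell$. Let $\chi_{k\ell}=\chi(\vartheta C_\ell/\alpha_k,\eta_\ell)$ if $\alpha_k>0$, and $\chi_{k\ell}=0$ otherwise. Then
\[
\overline{\Xi_{k\ell}}\leq Mu_k\alpha_k\chi_{k\ell}.
\]
\end{lemma}

\begin{proof}
Write $m=2\alpha_k-\vartheta C_\ell$. If $m\leq0$ then $\Xi_{k\ell}\leq0$, so we may assume $m>0$. Set $\beta=\min\{m,(1-\eta_\ell)\alpha_k\}$. The quadratic $1-(0.86-0.3x)(1+0.76x)$ has a negative discriminant and is positive, whence
\begin{equation}
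(1+0.76\rho_\ell)\beta\leq\alpha_k .
\label{eq:Beta}
\end{equation}
We consider the non-negative process $\Psi=hZ$, where
\[
Z=D_{k\ell}\,U(\Delta,Y_\ell)+0.19\,T_{k\ell}\,\Delta^2
\]
and $h$ is defined as follows. Let $A_k$ be the work already done on the job in service at server $k$. If $D_{k\ell}$ has been equal to one ever since that service started, we say that we are in the {\em initial run} and set $h=\rho_\ell\min\{\vartheta C_\ell A_k,\beta Y_k\}$. Otherwise we set $h=\rho_\ell\beta Y_k$. An initial run which ends before the service does must end in a tie, where $Z=0$. The switch between the two formulas therefore does not affect $\Psi$.

{\em Starts and completions.} Just before a completion at server $k$ we have $h=0$. Just after a service start there, either $h=0$ or $Z=0$. So these events leave $\Psi$ at zero.

A start at an idle server $\ell$ leaves $Z=0$, and so does a completion at server $\ell$ when $D_{\ell k}=1$.

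Consider a completion at server $\ell$ when $D_{k\ell}=1$. If $\Delta=1$, then $Z$ drops to zero. If $\Delta\geq2$, then $Z$ moves from $\Delta-0.48$ to $U(\Delta-1,\sigma)$, whose mean is at most $\Delta-0.48$.

Finally, consider a completion at server $\ell$ when $T_{k\ell}=1$. Its time and the value of $h$ are known at the first tie of the period. Given also that $|\Delta|=j$ just before the completion, the two signs are equally likely by the reflection property. The new value of $Z$ is zero unless $\Delta=j\geq2$. Its conditional mean is therefore at most
\[
\tfrac12(j-0.48)\1{j\geq2}\leq0.19j^2 .
\]
Hence the total expected contribution of starts and completions to $\Psi$ is non-positive.

{\em The drift of $Z$ within a period.} Suppose $D_{k\ell}=1$. Since $\lambda_k\geq\lambda_\ell$, arrivals contribute at most $\lambda_\ell$ times the second difference of $U(\cdot,Y_\ell)$ at $\Delta$, with the convention $U(0,\cdot)=0$. This second difference is non-positive for $\Delta\geq2$. For $\Delta=1$ it is at most $z+2G(z)=G'(z)/2$, where $z=(0.48-Y_\ell)^+$. Service contributes $-C_\ell-C_\ell G'(z)\1{\Delta=1}$. Since $\lambda_\ell\leq2$ and $C_\ell>1$, the drift of $Z$ is at most $-C_\ell$.

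If $T_{k\ell}=1$, the drift of $Z$ is $0.19\left(\lambda_k+\lambda_\ell+2\Delta(\lambda_\ell-\lambda_k)\right)\leq0.76$. If $D_{\ell k}=1$, it is zero.

{\em Conclusion.} In the initial run $h$ grows at rate at most $\vartheta C_k$, and elsewhere it decreases. The sum of $\Xi_{k\ell}$ and the drift of $\Psi$ is thus at most $mY_k-C_\ell h$ when $D_{k\ell}=1$. When $T_{k\ell}=1$ it is at most $(m-\alpha_k+0.76\rho_\ell\beta)Y_k$, which is at most $(m-\beta)Y_k$ by (\ref{eq:Beta}). In all cases it is bounded by
\[
B_k\max\left\{(m-\beta)Y_k,\ mY_k-\vartheta C_\ell A_k\right\}.
\]
This bound is non-negative. By (\ref{eq:Chi}), its integral over the service of a job of size $\sigma$ is $\rho_k\alpha_k\chi_{k\ell}\sigma^2/2$. Since $\Psi(0)=0\leq\Psi(T)$, Wald's identity gives
\[
\int_0^T\bE{\Xi_{k\ell}}dt\leq M\rho_k\alpha_k\chi_{k\ell}\int_0^T\bE{\lambda_k}dt,
\]
and the lemma follows from $u_k=\rho_ka_k$.
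\end{proof}

\section{An inequality valid for all $K$}
\label{sec:Key}

\subsection{The inequality}

Set
\[
\zeta_{k\ell}=\max\{\alpha_k,\alpha_\ell\}-\frac{\vartheta}{2}(C_k+C_\ell),
\qquad
\xi=\max_{S}\frac{1}{|S|(K-1)}\sum_{k,\ell\in S,\ k\neq\ell}\zeta_{k\ell},
\]
where $S$ ranges over the non-empty sets of servers. Singletons show that $\xi\geq0$. Let $\mu=1-\theta-\xi$.

\begin{proposition}
\label{prop:Key}
For every $K\geq2$ and $0<\theta<1$, we have
\begin{equation}
\mu w+0.48\,\vartheta P\leq MN,
\qquad\mbox{where}\quad
N=\theta u+\pav{u_k\alpha_k\chi_{k\ell}} .
\label{eq:Key}
\end{equation}
\end{proposition}

\begin{proof}
The sum $\Phi_{k\ell}+\Phi_{\ell k}$ vanishes unless both servers are busy. We split it according to $V=X+Y$.

When $Q_k\leq Q_\ell$, the terms in $X$ add up to at most $2\zeta_{k\ell}\min\{X_k,X_\ell\}-\vartheta C_k\Delta$. When $D_{k\ell}=1$, the terms in $Y$ add up to $(2\alpha_k-\vartheta C_\ell)Y_k-\vartheta C_kY_\ell$. When $T_{k\ell}=1$, the reflection property allows us to replace $I_{k\ell}$ and $I_{\ell k}$ by $\frac12$ in the terms in $Y$ without changing their expectation.

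For $\Delta\geq1$ we have $\Delta+Y_\ell\geq U(\Delta,Y_\ell)+0.48$ and $\Delta\geq0.48$. Since $C_k>1$, it follows that
\[
\pav{\overline{\Phi_{k\ell}}}\leq\pav{\zeta_{k\ell}\overline{\min\{X_k,X_\ell\}}}-0.48\,\vartheta P+\pav{\overline{\Xi_{k\ell}}}.
\]
Apply the definition of $\xi$ to the sets $\{k:X_k\geq i\}$ and sum over $i\geq1$. This gives $\pav{\zeta_{k\ell}\min\{X_k,X_\ell\}}\leq\xi\av{X_k}$. Now use (\ref{eq:Balance}) and Lemma \ref{lem:Pair}.
\end{proof}

\subsection{A proof of Proposition \ref{prop:Equal}}

Take $\theta=K\rho^2/(K-1+\rho)$. Then
\[
\alpha_k=\vartheta C_\ell=\frac{(K-1)\rho}{K-1+\rho},
\qquad
\xi=0,
\qquad
\mu=\frac{(1-\rho)(K-1+K\rho)}{K-1+\rho}.
\]
Moreover $u=\rho$ and $\chi_{k\ell}=1/(2-\eta_\ell)\leq2/3$. Hence (\ref{eq:Key}) yields
\[
w\leq Mf(\rho)\,\frac{K\rho+\frac23(K-1)}{K-1+K\rho},
\]
which is the first inequality. The second follows from $K\rho\leq2(K-1)$. \qed

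\section{The server throughputs}
\label{sec:Through}

With unequal speeds the throughputs $a_k$ are unknown, and we cannot exclude that slow servers receive more than their share of the jobs. This section limits that effect.

Note that $\lambda_k-1$ is the average of ${\rm sgn}(Q_\ell-Q_k)$ over $\ell\neq k$, and that this sign lies between $-B_k$ and $2B_\ell-B_k$. Hence
\begin{equation}
1\leq(1+\rho_k)a_k\leq1+\frac{2}{K-1}\sum_{\ell\neq k}u_\ell .
\label{eq:aBounds}
\end{equation}
We also have $a_k\leq\min\{2,1/\rho_k\}$.

\begin{lemma}
\label{lem:Service}
We have $u-\av{\rho_k}\leq P/7$ and $u-\av{\rho_k}\leq(K+1)u/(21K)$. In particular, $u\leq1.053\av{\rho_k}$ when $K\geq20$.
\end{lemma}

\begin{proof}
Let $E_k=(K-1)^{-1}\sum_{\ell\neq k}B_kB_\ell\,{\rm sgn}(Q_\ell-Q_k)$, and set $e_k=\overline{E_k}$ and $d_k=a_k-1$. Then $d_k=\kappa(u-u_k)+e_k$, i.e.,
\[
(1+\kappa\rho_k)d_k=\kappa(u-\rho_k)+e_k .
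\]
Multiply by $d_k$ and average over $k$. Since $\av{d_k}=0$ and $\av{\rho_kd_k}=u-\av{\rho_k}$, we get
\[
\kappa(u-\av{\rho_k})\leq\av{e_kd_k-(1+\rho_k)d_k^2}.
\]

We claim that $e_kd_k-(1+\rho_k)d_k^2\leq e_k^2/(7u_k)$. Write $d=d_k$ and $z=|e_k|/u_k\leq1$. From $u_k=\rho_k(1+d)\leq1$ we get $u_k/(1+\rho_k)\leq(1+d)/(2+d)$. It thus suffices to check that
\[
(1+d)\left(z|d|-z^2/7\right)\leq(2+d)d^2 .
\]
For $d\leq1/3$ this follows from $z|d|-z^2/7\leq7d^2/4$. For $d>1/3$ the worst case is $z=1$, and $d^3+d^2-6d/7+1/7$ is positive at $1/3$ and increasing thereafter. This proves the claim.

By the Cauchy--Schwarz inequality $e_k^2\leq u_k\overline{E_k^2}$, so that
\begin{equation}
7\kappa(u-\av{\rho_k})\leq\av{\overline{E_k^2}}.
\label{eq:Energy}
\end{equation}
Suppose that $n$ servers are busy, and that they form groups of sizes $n_1,n_2,\ldots$ with a common queue length. The classical formula for the variance of tied ranks gives
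\[
(K-1)^2\sum_kE_k^2=\frac13\Big(n^3-\sum_in_i^3\Big)\leq\min\Big\{K\sum_{i<j}n_in_j,\ \frac{n(K^2-1)}{3}\Big\}.
\]
The right-hand side of (\ref{eq:Energy}) is therefore at most $\kappa P$, and also at most $(K+1)u/(3(K-1))$.
\end{proof}

Let $p(x)=x^2(0.545+0.105x)$, and let $\rho_\star=(\sqrt{F^2+4F}-F)/2$ be the solution of $f(\rho_\star)=F$. The function $f(x)=\sum_{i\geq2}x^i$ is convex in $x^2$, so
\begin{equation}
\av{\rho_k}^2\leq\av{\rho_k^2}\leq\rho_\star^2 .
\label{eq:Jensen}
\end{equation}

\begin{lemma}
\label{lem:J}
Let $K\geq20$. The inequality $\pav{a_k\rho_k^4p(\rho_\ell)}\leq J\av{p(\rho_\ell)}$ holds with each of the following choices of $J$:
\begin{enumerate}
\item[(a)] $J=1$;
\item[(b)] $J=(1+2\kappa u)\av{\rho_k^4/(1+\rho_k)}$;
\item[(c)] $J=0.0902(1+2.106\rho_\star)F$;
\item[(d)] $J=1.007(J_0+J_1F)$, with $(J_0,J_1)$ taken from any row of Table \ref{tab:J}.
\end{enumerate}
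\end{lemma}

\begin{proof}
Write $g_k=a_k\rho_k^4$. If $g_k\leq g(\rho_k)$ for a non-decreasing function $g$, then Chebyshev's sum inequality shows that we may take $J=\av{g(\rho_k)}$. This gives (a) and, by (\ref{eq:aBounds}), also (b).

For (c), note that $x^4/(1+x)\leq0.0902f(x)$ and $x^3\leq f(x)/4$. If $u_k\geq u$, then (\ref{eq:aBounds}) gives $g_k\leq0.0902(1+2u)f(\rho_k)$. If $u_k<u$, then $g_k=u_k\rho_k^3\leq uf(\rho_k)/4$, which is smaller. Finally, $u\leq1.053\rho_\star$ by Lemma \ref{lem:Service} and (\ref{eq:Jensen}).

For (d), Appendix B shows that each row $(\nu,J_0,J_1)$ of Table \ref{tab:J} satisfies
\begin{equation}
\nu+(x^4-\nu)a\leq J_0+J_1f(x),
\qquad 0<x<1,\quad\frac1{1+x}\leq a\leq\frac1x .
\label{eq:Lines}
\end{equation}
Averaging with $a=a_k$, and then with $a=1$, shows that $\av{g_k}$ and $\av{\rho_k^4}$ are both at most $J_0+J_1F$. Define $x_0$ by $p(x_0)=\av{p(\rho_k)}$. Then
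\[
\pav{g_kp(\rho_\ell)}=\av{g_k}p(x_0)+\frac{1}{K-1}\av{(x_0^4-g_k)(p(\rho_k)-p(x_0))}.
\]
As a function of $x^4$, the function $p$ is increasing, concave and zero at the origin. Hence $x_0^4\leq\av{\rho_k^4}$, and $p(\rho_k)/p(x_0)$ lies between $1$ and $v=(\rho_k/x_0)^4$. Since $\frac12\leq a_k\leq2$, each term in the last average is at most $x_0^4p(x_0)$ times
\[
\max\left\{(1-v/2)^+(v-1)^+,\ (2v-1)^+(1-v)^+\right\}\leq\tfrac18 .
\]
It remains to note that $1+1/(8\cdot19)<1.007$.
\end{proof}

\section{A proof of Theorem \ref{thm:Main}}
\label{sec:Proof}

\subsection{The inequality to be established}

From now on $K\geq20$. It suffices to find $\theta$ and $\mu_0>0$ such that
\begin{equation}
N<\mu_0F,\qquad\mu_0\leq\mu,\qquad\tfrac87\mu_0\leq\mu+0.48\,\vartheta .
\label{eq:Criterion}
\end{equation}
Indeed, since $0\leq P\leq w$, Proposition \ref{prop:Key} then gives $\mu_0(w+P/7)\leq MN<\mu_0MF$, and (\ref{eq:Goal}) follows from Lemma \ref{lem:Service}.

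If $\theta\geq0.24$, then $\mu/7\leq0.76/7\leq0.48\,\vartheta$. Taking $\mu_0=\mu$, we see that in this case (\ref{eq:Criterion}) follows from
\begin{equation}
N+F\xi<(1-\theta)F .
\label{eq:Criterion2}
\end{equation}

In Appendix A we show that
\begin{equation}
\Gamma^2\chi(\Gamma,0.14+0.3x)\leq0.545+0.105x,\qquad\Gamma>0,\quad0\leq x\leq1 .
\label{eq:ChiBound}
\end{equation}
Thus $u_k\alpha_k\chi_{k\ell}\leq a_k\rho_k(\alpha_k^+)^3p(\rho_\ell)/\vartheta^2$, and $\alpha_k^+\leq(1-\theta/K)\rho_k$. The function $\varepsilon\mapsto(1-\theta\varepsilon)^3/(1-\varepsilon)^2$ attains its maximum over $[0,1/20]$ at an endpoint, because its derivative has the sign of $2-3\theta+\theta\varepsilon$. With any $J$ from Lemma \ref{lem:J}, we conclude that
\begin{equation}
N\leq\theta u+HJ\av{p(\rho_k)},
\qquad
H=\frac{1}{\theta^2}\max\left\{1,\frac{(1-\theta/20)^3}{0.9025}\right\}.
\label{eq:NBound}
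\end{equation}
The job size distribution plays no further role. We choose $\theta$ according to the value of $F$.

\subsection{The case $F\leq0.14$}

Let $q=\av{\rho_k^2}^{1/2}$, so that $q\leq0.311$ by (\ref{eq:Jensen}). Take $\theta=0.55q$. From $u\leq1.053q$, (\ref{eq:NBound}) and Lemma \ref{lem:J}(b) we get
\[
N\leq\Big\langle0.58\rho_k^2+4.03\frac{\rho_k^4}{1+\rho_k}\Big\rangle<0.63F .
\]
The last step holds term by term. It reduces to $0.05+0.63x-3.45x^2+4.03x^3>0$ on $[0,1]$, and this cubic has its minimum, about $0.002$, near $x=0.457$.

With $s=\sqrt\vartheta$ we have $\vartheta C_k\geq2s-\rho_k$, whence $\zeta_{k\ell}\leq\frac32(\rho_k-s)^++\frac32(\rho_\ell-s)^+$. Therefore
\[
\xi\leq3\av{(\rho_k-s)^+}\leq\frac{3q^2}{4s}\leq1.038\,q^{3/2}<0.181 .
\]
It follows that $\mu>0.64$ and $\mu+0.48\,\vartheta\geq1-0.544\,\theta-\xi>0.72$. So (\ref{eq:Criterion}) holds with $\mu_0=0.63$.

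\subsection{Eliminating the speeds}

For $\Lambda>0$ and $y\geq0$, set
\[
\psi(y)=\sup_{0\leq x<1}\left(yx-\Lambda f(x)\right)=\left(\sqrt{y+\Lambda}-\sqrt\Lambda\right)^2 .
\]
This function is increasing in $y$ and jointly convex in $(y,\Lambda)$.

\begin{lemma}
\label{lem:Dual}
Suppose that $N\leq b+c\av{\rho_k}$ with $c\geq0$. Choose $\Lambda>0$, $\delta\geq\sqrt{\Lambda F}/170$, and $s>0$ with $0.95\,\theta/s^2\geq\frac12$. Set $y=c+(1+0.95\,\theta/s^2)F$ and $c'=0.05\,\theta+1.9\,\theta/s$. Then $N+F\xi\leq\max\{S_1,S_2\}$, where
\begin{align*}
S_1&=b+\Lambda F+\psi(c)+\delta,\\
S_2&=b+\Lambda F+\tfrac58\psi(y)+\tfrac3{16}\left(\psi(y+F)+\psi(y-F)\right)-c'F .
\end{align*}
\end{lemma}

\begin{proof}
Let $S$ attain the maximum defining $\xi$, and let $n=|S|$. If $n=1$, then $\xi=0$ and $N\leq S_1$. Assume $n\geq2$, and label the servers of $S$ so that $\rho_1\geq\ldots\geq\rho_n$. With $\pi=(n-1)/(K-1)$ and $v_j=(n+1-2j)/(n-1)$, we have
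\[
\xi=\frac\pi n\sum_{j=1}^n\left((1+v_j)\rho_j-\frac\theta K-\vartheta C_j\right).
\]
Since $C_j>1$ and $K\geq20$, we have $\theta/K+\vartheta C_j\geq0.05\,\theta+0.95\,\theta C_j$. Also $C_j\geq2/s-\rho_j/s^2$.

Now add $F\xi$ to $\av{c\rho_k-\Lambda f(\rho_k)}$. For each server in $S$, split its weight $1/K$ into $\pi/n$ and the non-negative remainder. The definition of $\psi$ then gives
\begin{equation}
N+F\xi\leq b+\Lambda F+(1-\pi)\psi(c)+\pi\Big(\frac1n\sum_{j=1}^n\psi(y+v_jF)-c'F\Big).
\label{eq:Split}
\end{equation}

Let $\gamma=\frac12\left(\psi(y+F)+\psi(y-F)\right)-\psi(y)$. The $v_j$ lie in $[-1,1]$, are symmetric about zero, and have mean square $(n+1)/(3(n-1))$. The derivatives of $\psi$ of order $2,4,\ldots$ are positive. Hence
\[
\frac1n\sum_{j=1}^n\psi(y+v_jF)\leq\psi(y)+\frac{n+1}{3(n-1)}\,\gamma .
\]
After this substitution the right-hand side of (\ref{eq:Split}) is affine in $n$. It is thus bounded by the larger of its values at $n=1$ and $n=K$, and these are at most
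\[
b+\Lambda F+\psi(c)+\tfrac{2}{57}\gamma
\quad\mbox{and}\quad
b+\Lambda F+\psi(y)+\tfrac{7}{19}\gamma-c'F .
\]
The second is at most $S_2$. The first is at most $S_1$, because $y\geq1.5F$ implies
$\gamma\leq(2\sqrt{1.5}-\sqrt{2.5}-\sqrt{0.5})\sqrt{\Lambda F}<0.162\sqrt{\Lambda F}$.
\end{proof}

\subsection{The case $0.14\leq F\leq36$}

For $0<r<1$ and $0\leq x<1$, we have the identity
\begin{multline*}
r^2(0.44+0.21r)x+(1-r)^2(0.545+0.21r)f(x)-p(x)\\
=\frac{x(x-r)^2(0.44+0.21r+0.105x)}{1-x}\geq0 .
\end{multline*}
By (\ref{eq:NBound}) and Lemma \ref{lem:Service}, we may therefore apply Lemma \ref{lem:Dual} with
\begin{equation}
c=1.053\,\theta+HJr^2(0.44+0.21r),
\qquad
b=HJ(1-r)^2(0.545+0.21r)F .
\label{eq:bc}
\end{equation}

Table \ref{tab:Main} covers $[0.14,36]$ by ten intervals $[F_-,F_+]$. On each of them we use the listed constants $\theta$, $r$, $s$ and the listed choice of $J$. We let $\Lambda$ vary linearly with $F$ from $\Lambda_-$ to $\Lambda_+$, and take $\delta=\sqrt{\Lambda_+F_+}/170$. Every row satisfies $\theta\geq0.24$, $0.95\,\theta/s^2\geq\frac12$ and $\Lambda_-\leq\Lambda_+$.

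\begin{table}[ht]
\centering
\small
\begin{tabular}{cc|cccccc|cc}
$F_-$&$F_+$&$\theta$&$r$&$s$&$\Lambda_-$&$\Lambda_+$&$J$&at $F_-$&at $F_+$\\ \hline
0.14&0.38&0.24&0.45&0.58&0.260&0.260&(c)&0.977&0.973\\
0.38&0.65&0.34&0.54&0.67&0.240&0.240&(c)&0.976&0.978\\
0.65&1&0.39&0.60&0.71&0.200&0.255&(d1)&0.980&0.983\\
1&1.5&0.46&0.67&0.76&0.185&0.245&(d1)&0.975&0.984\\
1.5&2.3&0.52&0.74&0.79&0.185&0.245&(d2)&0.995&0.988\\
2.3&3.5&0.60&0.80&0.83&0.160&0.215&(d2)&0.982&0.990\\
3.5&5.5&0.67&0.85&0.87&0.138&0.190&(d3)&0.992&0.980\\
5.5&9&0.73&0.90&0.90&0.123&0.160&(d4)&0.991&0.992\\
9&18&0.80&0.93&0.94&0.093&0.093&(d5)&0.992&0.996\\
18&36&0.89&0.96&0.97&0.045&0.050&(d5)&0.993&0.995
\end{tabular}
\caption{Parameters for Lemma \ref{lem:Dual}. They are exact values. The last two columns give $\max\{S_1,S_2\}/((1-\theta)F)$ at the two endpoints, rounded up.}
\label{tab:Main}
\end{table}

On each interval, $S_1$ and $S_2$ are convex functions of $F$. Indeed, $J$ is positive, increasing and convex in $F$. For choice (c) this holds because $F\rho_\star=F-\rho_\star^2$ and $\rho_\star^2$ is concave in $F$. Hence $b$, $c$ and $y$ are convex, and so is $\Lambda F$. The terms involving $\psi$ are convex by the monotonicity and joint convexity of $\psi$.

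It is therefore enough to check $\max\{S_1,S_2\}<(1-\theta)F$ at the two endpoints of each interval. This is a direct substitution into the formulas above, and the results appear in the last two columns of the table. For example, the second row at $F=0.65$ gives
\[
J\approx0.1258,\quad c\approx0.5429,\quad b\approx0.1037,\quad S_1\approx0.4180,\quad S_2\approx0.4195,
\]
whereas $(1-\theta)F=0.429$. All the ratios are smaller than one, and (\ref{eq:Criterion2}) follows.

\subsection{The case $F\geq36$}

Take $\theta=1-3.2/F$, so that $41/45\leq\theta<1$ and $H=\theta^{-2}$. Using $u\leq1$, $J=1$ and $p\leq0.65$ in (\ref{eq:NBound}), we get $N\leq\theta+0.65/\theta^2\leq1.695$.

Apply Lemma \ref{lem:Dual} with $b=1.695$, $c=0$, $s=1$, $\Lambda=1.44/F$ and $\delta=0.01$. Then $S_1=3.145<3.2=(1-\theta)F$. To bound $S_2$, use $\psi(z)\leq z+2\Lambda-2\sqrt{\Lambda z}$, together with $y-c'F=3.2$ and $y\geq1.865F$. We obtain
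\begin{align*}
S_2-3.2&\leq1.695+1.44+0.08-2.4\left(\tfrac58\sqrt{1.865}+\tfrac3{16}\left(\sqrt{2.865}+\sqrt{0.865}\right)\right)\\
&<3.215-3.228<0 .
\end{align*}
Thus (\ref{eq:Criterion2}) holds in this case too, and the proof of Theorem \ref{thm:Main} is complete. \qed

\section*{Appendix A: A proof of (\ref{eq:ChiBound})}

By (\ref{eq:Chi}), the function $\chi$ is convex in $\eta$. It is therefore enough to show that $\Gamma^2\chi(\Gamma,\eta)\leq c$ for $(\eta,c)=(0.14,0.545)$ and for $(\eta,c)=(0.44,0.65)$.

If $1+\eta\leq\Gamma<2$, then (\ref{eq:ChiExplicit}) gives $\Gamma^2\chi=\Gamma^2(2-\Gamma)^2/2\leq\frac12$. If $\Gamma<1+\eta$, the inequality is equivalent to
\[
\Gamma^4-2\eta\Gamma^3-2(1-\eta)\Gamma^2+c\Gamma+c(1-\eta)\geq0 .
\]
This quartic is positive at zero. By Descartes' rule of signs its derivative has at most two positive roots, so it has at most one local minimum on $(0,\infty)$. The minimum lies near $0.959$ in the first case and near $1.047$ in the second. In both cases its value exceeds $0.008$. \qed

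\section*{Appendix B: A proof of (\ref{eq:Lines})}

The left-hand side of (\ref{eq:Lines}) is at most
\[
h_-(x)=\frac{\nu x+x^4}{1+x}\ \ \mbox{if }x^4\leq\nu,
\qquad
h_+(x)=x^3+\nu-\frac\nu x\ \ \mbox{if }x^4\geq\nu .
\]
We have
\begin{align*}
\frac{h_-'(x)}{f'(x)}&=\left(\frac\nu x+4x^2+3x^3\right)\frac{(1-x)^2}{(2-x)(1+x)^2},\\
\frac{h_+'(x)}{f'(x)}&=\left(3x+\frac\nu{x^3}\right)\frac{(1-x)^2}{2-x}.
\end{align*}
The first ratio decreases on $(0,1)$ when $\nu\geq0.175$, because the logarithmic derivatives of its two factors are smaller than $3.4$ and $-3.4$, respectively. The second ratio decreases on $[\frac12,1)$, which contains its range of use.

Consequently each of the differences $J_0+J_1f-h_\pm$ has at most one critical point on its range, and this point is its minimum. Table \ref{tab:J} gives the locations of the minima and lower bounds on their values, all of which are positive. \qed

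\begin{table}[ht]
\centering
\small
\begin{tabular}{c|ccc|cc|cc}
&&&&\multicolumn{2}{c|}{$J_0+J_1f-h_-$}&\multicolumn{2}{c}{$J_0+J_1f-h_+$}\\
&$\nu$&$J_0$&$J_1$&near&at least&near&at least\\ \hline
(d1)&0.175&0.029&0.150&0.378&0.0006&0.732&0.0007\\
(d2)&0.320&0.115&0.100&0.649&0.0014&0.801&0.0029\\
(d3)&0.480&0.270&0.055&0.783&0.0037&0.863&0.0024\\
(d4)&0.620&0.440&0.028&0.859&0.0070&0.907&0.0050\\
(d5)&0.770&0.640&0.010&0.922&0.0035&0.947&0.0029
\end{tabular}
\caption{The constants in (\ref{eq:Lines}), with the minima of the two differences.}
\label{tab:J}
\end{table}

\end{document}
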